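# A short proof of asymptotic normality for the 2-step estimator in mixture cure models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Musta, Patilea and Van Keilegom estimate the incidence in a mixture cure model by computing a Beran estimator along an estimated index and projecting it on a parametric class. We give a direct proof of their main theorem, the asymptotic normality of this estimator. The score is a smooth function of the empirical measure in total variation, so it can be linearized by inserting the observations one at a time. No entropy bound and no asymptotic result on the Beran estimator is needed, and the conditions on the kernel and the bandwidth become weaker. The proof also corrects the limiting covariance. Under the censoring condition to which the authors restrict their method, their smoothness assumptions suffice. Under the weaker condition stated with their theorem, some smoothness along nearby indices is needed, as a counterexample shows.

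## 1. Introduction

Mixture cure models describe survival data in which part of the population never experiences the event of interest. Censoring hides the cure status, so the cure probability (incidence) cannot be fitted by binary regression. Presmoothing, introduced for these models in [2], replaces the missing status by a nonparametric estimate. The 2-step procedure of [1] extends this idea to several covariates by smoothing along a preliminary estimate of the index.

The main result of [1], its Theorem 2, is the asymptotic normality of the resulting estimator. We know of no proof other than the one given there, which checks the conditions of a general theorem in [2], itself based on [3]. This requires an entropy bound for a single-index Hölder class and Hölder estimates for the derivative of the Beran estimator at an estimated index. It also uses the uniform rates of [4], the i.i.d. representation of [5] and an adaptation of a lemma from [6].

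Here all of these are replaced by one short lemma on smooth functionals of an empirical measure. Its error bound is small in every $L^q$, so a union bound disposes of the estimated index. What remains is a deterministic kernel calculation. The interpolation used in the lemma is a version of Lindeberg's replacement method, and Jourdain and Tse [7] used it to prove a central limit theorem for a fixed functional. We apply it twice to obtain a moment bound for functionals that change with $n$.

Sections 2 and 3 recall the model and the estimator. Section 4 states the results and compares them with [1], and Section 5 shows why the original statement needs correction. The proofs are in the Appendix. All numbering and all corrections refer to the arXiv version of [1].

## 2. The mixture cure model

Let $B$ indicate that a subject is uncured. The event time is $T=T_0\le\tau_0$ if $B=1$, and $T=\infty$ otherwise. With censoring time $C$ and covariates $X,Z$, we observe $n$ independent copies $W_i$ of
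$$W=(Y,\Delta,X,Z),\qquad Y=\min(T,C),\quad \Delta=1\{T\le C\}.$$
Their law is $P$ and their empirical measure is $P_n$. The vector $X\in\mathbb R^p$ includes an intercept, and the cure probability is
$$\pi_0(x)=\mathbb P(T=\infty\mid X=x)=1-\phi(\gamma_0^Tx)$$
for a known function $\phi$. Throughout, $V=\gamma_0^TX$ and $v=\gamma_0^Tx$.

As in [1], we assume $T_0\perp(C,X)\mid Z$ and $B\perp(C,T_0,Z)\mid X$, so that $T\perp C\mid(X,Z)$. The law of $T_0$ given $Z$ has a density, apart from a possible atom at $\tau_0$. We also assume
$$T\perp C\mid V, \tag{1}$$
and we put $G_u(t)=\mathbb P(C\ge t\mid V=u)$.

## 3. The 2-step estimator

Consider pairs $\mu=(m,r)$, where $m$ is a finite signed measure and $r$ is a bounded measurable function on $[0,\tau_0]$. We use the norm $\|\mu\|=\|m\|_{TV}+\|r\|_\infty$. Expectations of pairs, and multiplication by a function of $t$, act on each component. The product-limit map is
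$$\Phi(m,r)=\prod_{t\le\tau_0}\Big(1-\frac{m(dt)}{r(t)}\Big)=\exp\Big\{-\int_0^1\!\!\int\frac{m(dt)}{r(t)-\theta m\{t\}}\,d\theta\Big\}. \tag{2}$$
The second form follows by applying $\log(1-a/r)=-\int_0^1a(r-\theta a)^{-1}d\theta$ at each atom. A subject contributes the pair
$$e=(\Delta\delta_Y,\ 1\{Y\ge\cdot\}).$$

Let $k$ be a kernel, $b=b_n$ a bandwidth and $k_b=k(\cdot/b)/b$. For a signed measure $R$ on the sample space, set
$$K_{\gamma,x}=k_b(\gamma^T(X-x)),\qquad \mu_{\gamma,x}(R)=\int K_{\gamma,x}\,e\,dR .$$
Given a preliminary estimator $\tilde\gamma_n$, the Beran estimator of the cure probability is $\hat\pi_n(x)=\Phi(\mu_{\tilde\gamma_n,x}(P_n))\in[0,1]$. The 2-step estimator $\hat\gamma_n$ maximizes
$$\ell_n(\gamma)=\frac1n\sum_{i=1}^n\tau(X_i)\Big[\{1-\hat\pi_n(X_i)\}\log\phi(\gamma^TX_i)+\hat\pi_n(X_i)\log\{1-\phi(\gamma^TX_i)\}\Big]$$
over the parameter set $\Theta$, where $\tau\ge0$ is a fixed bounded trimming function.

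### 3.1. Rationale behind the proof

The score at $\gamma_0$ is $\nabla\ell_n(\gamma_0)=-A_{\tilde\gamma_n}(P_n)$, where
$$A_\gamma(R)=\int w(x)\{\Phi(\mu_{\gamma,x}(R))-\pi_0(x)\}\,R(dx),\qquad w(x)=\frac{\phi'(v)\,\tau(x)\,x}{\phi(v)\{1-\phi(v)\}}.$$
We expand this whole functional in $R$, using two properties of $\Phi$.

The first is smoothness. Call a set of pairs *regular* if it is bounded and the denominators $r(t)-\theta m\{t\}$ in (2) are uniformly bounded below by a positive constant. Convex hulls and small neighbourhoods of regular sets are regular. Formula (2) composes bounded linear and bilinear maps with a reciprocal and an exponential. Hence the first three derivatives of $\Phi$ are bounded on every regular set. The first derivative is
$$\Phi'(m,r)(\dot m,\dot r)=-\Phi(m,r)\int\frac{\dot m(dt)-\dot r(t)\,m(dt)/r(t)}{r(t)-m\{t\}}. \tag{3}$$
For the pair $e$, the denominators in (2) are at least the indicator of the observable event
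$$\mathcal E=\{T=\infty,\ C\ge\tau_0\}.$$
So bounded mixtures of such pairs form a regular set whenever the weight they give to $\mathcal E$ is bounded below.

The second property is that $\Phi(\omega\mu)=\Phi(\mu)$ for a positive function $\omega(t)$. Let $e^*=(1\{T\le\tau_0\}\delta_T,\,1\{T\ge\cdot\})$ be the uncensored pair, so that $e=1\{C\ge\cdot\}\,e^*$. A survival function is the product integral of its hazard [8]. Therefore, under any law of $T$ with $\mathbb P(T>\tau_0)>0$,
$$\Phi(\omega\,\mathbb E e^*)=\mathbb P(T>\tau_0). \tag{4}$$
Put $H_u=\mathbb E[e\mid V=u]$ and $F_u=\mathbb E[e^*\mid V=u]$. Then (1) gives $H_u=G_uF_u$, and hence $\Phi(H_v)=\pi_0(x)$ whenever $G_v(\tau_0)>0$.

## 4. Asymptotic results

We use the following assumptions.

- **(A1)** $X$ is bounded. The support of $V$ is an interval $I$, on which $V$ has a Lipschitz density $f$. For some $c>0$, $\tau(x)=0$ unless $v\in I_0=\{u\in I: f(u)G_u(\tau_0)\ge c\}$.
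- **(A2)** $\gamma_0$ is interior to the compact set $\Theta$. On the range of $(\gamma,x)\mapsto\gamma^Tx$, the function $\phi$ is twice continuously differentiable with values in $(0,1)$. Only $\gamma=\gamma_0$ satisfies $\phi(\gamma^TX)=\phi(V)$ a.s. on $\{\tau(X)>0\}$. The matrix $\Gamma=\mathbb E[\phi'(V)w(X)X^T]$ is invertible.
- **(A3)** $k$ is a symmetric Lipschitz density supported in $[-1,1]$. Moreover $nb^4\to0$ and $nb^{2+\alpha}\to\infty$ for some $\alpha>0$.
- **(A4)** The maps $u\mapsto H_u$ and $u\mapsto G_u$ are Lipschitz on $I$, the latter in the supremum norm on $[0,\tau_0]$. For almost every $u$, the derivative $\dot G_u(t)=\partial_uG_u(t)$ exists for all $t\le\tau_0$.
- **(A5)** $\tilde\gamma_n-\gamma_0=n^{-1}\sum_i\zeta_i+o_P(n^{-1/2})$, where $\zeta_i$ is a fixed centred, square integrable function of the $i$th subject.

These follow from the conditions of [1]. As is implicit there, we read the follow-up condition (8) of [1] as a uniform bound, and identifiability and (N2) as holding after trimming. Then (C2), (C5) and the choice of trimming give (A1), while (C2), (C4), (N1) and (N2) give (A2). Condition (N3) is (A5).

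Assumption (A3) is weaker than (C6)–(C7), which require $k\in C^2$ and $nb^3\to\infty$. In particular, it admits the Epanechnikov kernel used in the simulations of [1].

Finally, (C8) gives (A4). Its bounded $u$-derivatives make $G_u$, the function component of $H_u$ and the possible atom at $\tau_0$ Lipschitz in $u$. Its condition involving $L_3$ bounds the total variation of the continuous part of the measure in $H_u-H_{u'}$ by $L_3(\tau_0)|u-u'|$. By (C8)(ii), $\dot G_u(t)$ exists except at finitely many $t$. At those $t$ it exists for almost every $u$, by the Lipschitz property.

Define $\bar w(u)=\mathbb E[w(X)\mid V=u]$ and
$$\psi=\bar w(V)\,\Phi'(H_V)e,\qquad \kappa=\Phi'(H_V)\{\dot G_V(e^*-F_V)\},$$
both taken to be zero when $V\notin I_0$. They are bounded and are given explicitly by (3). Both have conditional mean zero given $V$. For $\psi$ this holds because scale invariance gives $\Phi'(\mu)\mu=0$.

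**Theorem 1.** *Under (A1)–(A5), $\hat\gamma_n$ is consistent and*
$$\{\Gamma+o_P(1)\}(\hat\gamma_n-\gamma_0)=-\frac1n\sum_{i=1}^n\psi_i-A_{\tilde\gamma_n}(P)+o_P(n^{-1/2}).$$

It remains to expand the deterministic function $\gamma\mapsto A_\gamma(P)$. Either of the following conditions suffices.

- **(R1)** $C\perp(X,Z)\mid V$. In this case put $\chi=-\kappa X$.
- **(R2)** The map $u\mapsto H_{\gamma,u}=\mathbb E[e\mid\gamma^TX=u]$ is Lipschitz, uniformly for $\gamma$ near $\gamma_0$. With $g_\gamma(u)=\Phi(H_{\gamma,u})$, the gradient $\nabla_\gamma\{g_\gamma(\gamma^Tx)\}$ exists and is continuous in $(x,\gamma)$. In this case let $\chi$ be its value at $(X,\gamma_0)$.

**Theorem 2.** *Assume (A1)–(A5) and either (R1) or (R2). Then*
$$\sqrt n(\hat\gamma_n-\gamma_0)\xrightarrow{d}N(0,\Sigma_\gamma),\qquad \Sigma_\gamma=\Gamma^{-1}\,\mathrm{Var}(\psi+Q\zeta)\,\Gamma^{-1},$$
*where*
$$Q=Q_0+\mathbb E[\bar w(V)\chi^T],\qquad Q_0=-\mathbb E\big[\phi'(V)\,w(X)\,(X-\mathbb E[X\mid V])^T\big].$$

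Condition (R1) is the case to which Section 3.1 of [1] restricts the method. In that case Theorem 2 needs no further smoothness, and (C9) can be dropped.

Section 4 of [1] assumes only (1), and its equation (10) gives two expressions for $g_\gamma$: a conditional cure probability and a product integral. They may differ for $\gamma\ne\gamma_0$, because $T$ and $C$ need not be independent given $\gamma^TX$. If (C9) refers to the cure probability, the theorem is false under (1) alone (Example 2). Condition (R2) takes (C9) for the product integral, and extends the Lipschitz consequence of (C8) uniformly to nearby indices. We do not claim that this is the weakest possible repair.

The covariance has the same sandwich form as in [1], with three corrections:

1. In $\psi$, the factor $X\tau(X)$ becomes $\mathbb E[X\tau(X)\mid V]$, and (3) accounts for a possible atom.
2. The factor $Q$ in front of $\zeta$, omitted at the end of the proof in [1], is restored.
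3. The matrix $Q$ has a second term. It vanishes, for instance, when $C$ is independent of $(X,Z)$.

Such projected weights, and such effects of an estimated conditioning variable, are familiar from [9] and [10].

## 5. Two examples

These examples play no role in the proofs. Let $X=(1,V,S)^T$ and $\gamma_0=(0,1,0)^T$, where $V,S,Z$ are independent and $S,Z$ are uniform on $\{-1,1\}$. Let $\Theta$ be a small ball around $\gamma_0$.

Take $f$ smooth on $\mathbb R$, positive exactly on $(-3,2\pi+3)$ and constant on $J=(-1,2\pi+1)$. Take $\phi$ smooth with values in $[1/4,3/4]$, with $\phi'>0$ on $J$ and $\phi'=0$ elsewhere. Let $\tau(x)=1\{0\le v\le2\pi\}$ and $b=n^{-3/10}$, and let $k$ be a smooth kernel as in (A3).

Let $T_0$ follow a Cox model on $[0,2]$ with $\mathbb P(T_0>1\mid Z)=(2+Z)/4$. For a function $a$ with $\|a\|_\infty<1/4$, let $C\in\{1,3\}$ satisfy
$$\mathbb P(C=3\mid X,Z)=\tfrac12\{1+ZS\,a(V)/\phi(V)\}.$$
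Averaging over $S$ shows that $C$ is independent of $(T,V)$, so (1) and (C8) hold. The probability $\mathbb P(T=\infty\mid\gamma^TX=\gamma^Tx)$ is an $f$-weighted average of $1-\phi$ at two nearby points. It satisfies (C9), since $\phi$ is constant near the ends of $I$. Conditions (C2)–(C7), (N1), (N2) and the follow-up condition are immediate. Both preliminary estimators below satisfy (C1) and (N3).

*Example 1.* Take $a=0$ and $\tilde\gamma_n=\gamma_0$. Then (R1) holds, $\Gamma$ is block diagonal and the last coordinate of $\bar w$ vanishes. By Theorem 2, the last coordinate of $\sqrt n(\hat\gamma_n-\gamma_0)$ tends to zero. The formula in [1] gives it a positive variance.

*Example 2.* Take $a(u)=\frac18\sum_{l\ge1}l^{-2}\cos(2^lu)$. Let $\gamma=(0,1,\epsilon)^T$ with $|\epsilon|\le b$, and let $x=(1,v,s)^T$ with $\tau(x)=1$. Write $\langle U\rangle=\mathbb E[K_{\gamma,x}U]/\mathbb EK_{\gamma,x}$. Splitting the product (2) at $t=1$ gives
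$$\Phi(\langle e\rangle)=\frac{\langle1\{T>1\}\rangle\,\langle1\{T=\infty,C=3\}\rangle}{\langle1\{T>1,C=3\}\rangle}=\frac{1-\langle\phi(V)\rangle}{1+y/(4-2\langle\phi(V)\rangle)},$$
where
$$y=\langle Sa(V)\rangle=\tfrac s2\{a_b(v)-a_b(v+2s\epsilon)\},\qquad a_b=k_b*a.$$
We have $\langle\phi(V)\rangle=\phi(v)+O(|\epsilon|+b^2)$. With $z=y/(4-2\phi(v))$, it follows that
$$\Phi(\langle e\rangle)-\pi_0(x)=\pi_0(x)\Big\{-z+\frac{z^2}{1+z}\Big\}+O(|\epsilon|+b^2).$$

Integrate this against the first coordinate of $w$, which is bounded below on $[0,2\pi]$ and has bounded variation. Since $a_b$ is bounded, a shift of variable shows that the term $-z$ contributes $O(|\epsilon|)$. For the quadratic term, apply Parseval's identity and keep only the frequency with $1/2<2^lb\le1$. There $\int k(t)\cos(2^lbt)\,dt\ge\cos1$, so
$$\int_0^{2\pi}y^2\,dv\ \ge\ c'\,\epsilon^2b^{-2}(\log n)^{-4}$$
for some $c'>0$.

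Now take $\tilde\gamma_n=(0,1,\epsilon_n)^T$ with $\epsilon_n=n^{-1}\sum_iS_i$. The first coordinate of $\sqrt nA_{\tilde\gamma_n}(P)$ is at least a positive multiple of $(n\epsilon_n^2)\,n^{1/10}(\log n)^{-4}$, minus $O_P(1)$. By Theorem 1, $\sqrt n|\hat\gamma_n-\gamma_0|\to\infty$ in probability.

## Appendix A. Proofs

We use three classical facts.

- *Martingale moments* (Burkholder's and Minkowski's inequalities; see also [11]). For martingale differences $\xi_j$ and $q\ge2$,
$$\Big\|\sum_{j\le n}\xi_j\Big\|_q\le c_q\sqrt n\,\max_j\|\xi_j\|_q. \tag{5}$$
- *The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality* [12]. The empirical distribution function of $j$ i.i.d. variables is farther than $\epsilon$ from the true one, in supremum norm, with probability at most $2e^{-2j\epsilon^2}$.
- *Lebesgue's differentiation theorem.* If $l$ and $g$ are bounded and measurable and $l$ has compact support, then $\int l(s)g(u+bs)\,ds\to g(u)\int l$ for almost every $u$. We use it with $l=k$ and $l(s)=sk'(s)$, whose integrals are $1$ and $-1$.

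Put $\eta_j=(\delta_{W_j}-P)/n$ and $P_j=P+\eta_1+\dots+\eta_j$. These probability measures lead from $P_0=P$ to the empirical measure $P_n$, in steps of total variation at most $2/n$.

**Lemma 3.** *Let $\mathcal P$ be a convex set of probability measures containing $P$, and let $\Omega_j=\{P_0,\dots,P_j\in\mathcal P\}$. Let $A$ be a real functional that is three times differentiable in total variation near $\mathcal P$, with derivatives given by integration against bounded measurable functions. If $\|A''\|\le M_2$ and $\|A'''\|\le M_3$ on $\mathcal P$, then for every $q\ge2$,*
$$\big\|1_{\Omega_n}\{A(P_n)-A(P)-A'(P)(P_n-P)\}\big\|_q\le c_q'\,(M_2n^{-1}+M_3n^{-3/2}).$$

*Proof.* Apply Taylor's formula to $A$ at each step. On $\Omega_n$, the expression in braces is within $2M_2/n$ of $\sum_j\xi_j$, where
$$\xi_j=1_{\Omega_{j-1}}\{A'(P_{j-1})-A'(P)\}\eta_j$$
are martingale differences. Now apply Taylor's formula to $A'$ at each step. On $\Omega_{j-1}$, the variable $\xi_j$ is within $4M_3/n^2$ of
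$$\sum_{i<j}1_{\Omega_{i-1}}A''(P_{i-1})(\eta_i,\eta_j).$$
Given $W_j$, this is a martingale with increments bounded by $4M_2/n^2$. By (5),
$$\|\xi_j\|_q\le4c_qM_2n^{-3/2}+4M_3n^{-2}.$$
A second application of (5) completes the proof. ∎

By (A5), it is enough from now on to consider $\gamma$ in the ball $\Theta_n=\{|\gamma-\gamma_0|\le M/\sqrt n\}$ for fixed $M$. We take $n$ large and consider only points $x$ with $\tau(x)>0$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$, $\gamma$ or $x$. By (A3), $b^2=o(n^{-1/2})$, and $\sqrt n\,b$ grows at least like a positive power of $n$. For $\gamma,\gamma'\in\Theta_n$, we therefore have
$$K_{\gamma,x}\lesssim b^{-1}1\{|V-v|\le2b\},\qquad |K_{\gamma,x}-K_{\gamma',x}|\lesssim b^{-2}|\gamma-\gamma'|\,1\{|V-v|\le2b\}. \tag{6}$$
We write $\langle U\rangle=\mathbb E[K_{\gamma,x}U]/\mathbb EK_{\gamma,x}$ for the local average at $(\gamma,x)$.

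### Proof of Theorem 1

*Step 1: the denominators.* Let $\mathcal P$ consist of the probability measures $R$ such that $|R(D)-P(D)|\le b/\log n$ for all sets $D$ of the form $\{V\le u\}$ or $\{V\le u\}\cap\mathcal E$. The measure $P_j-P$ is $j/n$ times a centred empirical measure of $j$ observations. Apply the DKW inequality to $V$, and to the variable equal to $V$ on $\mathcal E$ and to a large constant elsewhere. This gives
$$\mathbb P(\Omega_n^c)\le4n\exp(-2nb^2/\log^2n)\to0.$$

Every $R\in\mathcal P$ satisfies $R(|V-u|\le2b)\lesssim b$ for all $u$. So (6) gives
$$\|\mu_{\gamma,x}(R)\|\lesssim1,\qquad\|\mu_{\gamma,x}(R)-\mu_{\gamma',x}(R)\|\lesssim|\gamma-\gamma'|/b. \tag{7}$$
Next, replace $\gamma$ by $\gamma_0$ using (6), and then $R$ by $P$ using integration by parts:
$$\int K_{\gamma,x}1_{\mathcal E}\,dR=\int_Ik_b(u-v)f(u)G_u(\tau_0)\{1-\phi(u)\}\,du+O\Big(\frac1{\sqrt n\,b}+\frac1{\log n}\Big).$$
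The right side is bounded below by a positive constant, because $v\in I_0$ and at least half of the kernel mass lies in $I$. Thus the pairs $\mu_{\gamma,x}(R)$ with $R\in\mathcal P$ all lie in one regular set.

Taking $R=P$ and using (A4), we also obtain, uniformly,
$$\mathbb EK_{\gamma,x}\gtrsim1,\qquad\|\langle e\rangle-H_v\|\to0,\qquad A_\gamma(P)\to0. \tag{8}$$
Moreover $\mathbb EK_{\gamma,x}-f(v)\to0$, uniformly over $v$ at distance at least $b$ from the ends of $I$.

*Step 2: linearization.* If $\|\eta\|_{TV}\le1$ and $R\in\mathcal P$, then (6) and Fubini's theorem give
$$\sup_x\|\mu_{\gamma,x}(\eta)\|\lesssim b^{-1},\qquad\int\|\mu_{\gamma,x}(\eta)\|\,R(dx)\lesssim1.$$
By the product rule, the $j$th derivative of $A_\gamma$ has two kinds of terms, each containing a bounded derivative of $\Phi$. One kind integrates $j$ factors $\mu_{\gamma,x}(\eta)$ against $R$. The other integrates $j-1$ such factors against the remaining direction. Both are $O(b^{1-j})$. So Lemma 3 applies to each coordinate of $A_\gamma$ with $M_2\lesssim b^{-1}$ and $M_3\lesssim b^{-2}$, and its bound is $O(1/(nb))$.

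The first derivative is $A'_\gamma(P)\eta=\int\psi_{n,\gamma}\,d\eta$, where
$$\psi_{n,\gamma}=w(X)\{\Phi(\mu_{\gamma,X}(P))-\pi_0(X)\}+\int w(x)\,K_{\gamma,x}\,\Phi'(\mu_{\gamma,x}(P))e\;P(dx). \tag{9}$$
By (6) and (7), $|\psi_{n,\gamma}|\lesssim1$ and $|\psi_{n,\gamma}-\psi_{n,\gamma_0}|\lesssim1/(\sqrt n\,b)$. Put
$$E_n(\gamma)=A_\gamma(P_n)-A_\gamma(P)-(P_n-P)\psi_{n,\gamma_0}.$$
Lemma 3, together with (5) applied to $(P_n-P)(\psi_{n,\gamma}-\psi_{n,\gamma_0})$, gives $\|1_{\Omega_n}E_n(\gamma)\|_q\lesssim1/(nb)$ for each fixed $q$.

On $\Omega_n$, the function $E_n$ is Lipschitz with constant $O(1/b)$, by (7). The ball $\Theta_n$ has a $1/n$-net of $O(n^{p/2})$ points. Summing $q$th moments over this net gives, for $q$ large enough,
$$\Big\|1_{\Omega_n}\sup_{\Theta_n}|E_n|\Big\|_q\lesssim\frac{n^{p/(2q)}}{nb}=o(n^{-1/2}).$$

*Step 3: the influence function.* Take $\gamma=\gamma_0$ in (9). The first term tends to zero by (8). In the second, scale invariance gives $\Phi'(\mu_{\gamma_0,x}(P))=\Phi'(\langle e\rangle)/\mathbb EK_{\gamma_0,x}$. If $V\in I_0$ is interior to $I$, this term therefore equals
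$$\Big\{\int k_b(V-u)\,\bar w(u)\,du\Big\}\,\Phi'(H_V)e+o(1).$$
If $V\notin I_0$, it vanishes eventually, since $I_0$ is closed. By Lebesgue's theorem, $\psi_{n,\gamma_0}\to\psi$ boundedly and almost surely, hence in $L^2(P)$. Chebyshev's inequality and Step 2 now yield
$$A_{\tilde\gamma_n}(P_n)=\frac1n\sum_{i=1}^n\psi_i+A_{\tilde\gamma_n}(P)+o_P(n^{-1/2}). \tag{10}$$

*Step 4: the maximizer.* Steps 1–3 used only that $w$ is bounded and vanishes where $\tau$ does. For every such weight, (8) and (10) give
$$\frac1n\sum_iw(X_i)\{\hat\pi_n(X_i)-\pi_0(X_i)\}=o_P(1).$$
The criterion $\ell_n$ and its Hessian are affine in $\hat\pi_n$. At any fixed $\gamma$ we may thus replace $\hat\pi_n$ by $\pi_0$ in both, with error $o_P(1)$. By the law of large numbers, $\nabla^2\ell_n(\gamma_0)\to-\Gamma$ and
$$\ell_n(\gamma)\to\mathbb E\Big[\tau(X)\big\{\phi(V)\log\phi(\gamma^TX)+(1-\phi(V))\log(1-\phi(\gamma^TX))\big\}\Big]$$
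in probability. By (A2) and the Kullback–Leibler inequality, the limit is maximized only at $\gamma_0$.

Since $0\le\hat\pi_n\le1$, the functions $\ell_n$ are equicontinuous on $\Theta$. The convergence is therefore uniform, and $\hat\gamma_n$ is consistent. The Hessians are likewise equicontinuous near $\gamma_0$. So, with probability tending to one,
$$0=\nabla\ell_n(\hat\gamma_n)=-A_{\tilde\gamma_n}(P_n)-\{\Gamma+o_P(1)\}(\hat\gamma_n-\gamma_0).$$
Together with (10), this proves the theorem. ∎

### Proof of Theorem 2

We show that if $\gamma=\gamma_0+h_n/\sqrt n$ with $h_n\to h$, then
$$\sqrt n\,A_\gamma(P)=\sqrt n\int w(x)\{\Phi(\langle e\rangle)-\pi_0(x)\}\,P(dx)\to Qh. \tag{11}$$
By compactness, this gives $A_{\tilde\gamma_n}(P)=Q(\tilde\gamma_n-\gamma_0)+o_P(n^{-1/2})$. The result then follows from Theorem 1, (A5) and the central limit theorem.

With $s=(V-v)/b$, we have
$$\sqrt n\,(K_{\gamma,x}-K_{\gamma_0,x})=b^{-2}\{k'(s)(X-x)^Th+o(1)\}. \tag{12}$$
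The error term is bounded and vanishes for $|s|>2$. At each $s$ where $k$ is differentiable, it tends to zero uniformly in $X$ and $x$.

We split the braces in (11) at $\langle\pi_0(X)\rangle$. Step 1 treats one part, and Step 2 or Step 3 treats the other.

*Step 1: the term $Q_0$.* Taylor's formula gives
$$\langle\pi_0(X)\rangle-\pi_0(x)=-\phi'(v)\langle V-v\rangle+O(b^2).$$
Since $k$ is symmetric and $f$ is Lipschitz, $\mathbb E[K_{\gamma_0,x}(V-v)]=O(b^2)$ unless $v$ is within $b$ of an end of $I$. There it is $O(b)$, on a set of probability $O(b)$. Its total contribution to (11) is thus $O(\sqrt n\,b^2)=o(1)$.

By (12) and Lebesgue's theorem,
$$\sqrt n\,\mathbb E[(K_{\gamma,x}-K_{\gamma_0,x})(V-v)]\to f(v)\,(x-\mathbb E[X\mid V=v])^Th$$
boundedly, for $P$-almost every $x$. Dominated convergence yields
$$\sqrt n\int w(x)\{\langle\pi_0(X)\rangle-\pi_0(x)\}\,P(dx)\to Q_0h.$$
The same bounds show that $\langle V-v\rangle=O(n^{-1/2})=o(b)$ when $v$ is at distance at least $b$ from the ends of $I$. It remains to prove
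$$\sqrt n\int w(x)\{\Phi(\langle e\rangle)-\langle\pi_0(X)\rangle\}\,P(dx)\to\mathbb E[\bar w(V)\chi^T]\,h. \tag{13}$$

*Step 2: proof of (13) under (R2).* Since $K_{\gamma,x}$ is a function of $\gamma^TX$, we have $\langle e\rangle=\langle H_{\gamma,\gamma^TX}\rangle$. The pairs being averaged are within $O(b)$ of their mean. Expand $\Phi$ about that mean. The linear term averages to zero, so
$$\Phi(\langle e\rangle)=\langle g_\gamma(\gamma^TX)\rangle+O(b^2)=\langle\pi_0(X)\rangle+n^{-1/2}\langle\chi\rangle^Th+o(n^{-1/2})$$
uniformly in $x$. By (6) and Lebesgue's theorem, $\langle\chi\rangle\to\mathbb E[\chi\mid V=v]$ boundedly, for $P$-almost every $x$. This gives (13).

*Step 3: proof of (13) under (R1).* Together with $T\perp C\mid(X,Z)$, condition (R1) gives $C\perp(T,X)\mid V$. Hence $\mathbb E[e\mid T,X]=G_Ve^*$. Put $\bar G_x=\langle G_V\rangle$.

Where $K_{\gamma,x}$ or $K_{\gamma_0,x}$ is nonzero, $G_V-\bar G_x=O(b)$. There also $F_V-F_v=O(b)$, because $F_u=H_u/G_u$ is Lipschitz near $I_0$. Since $\langle G_V-\bar G_x\rangle=0$, it follows that
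$$\langle e\rangle=\bar G_x\langle e^*\rangle+\rho_x+O(b^2),\qquad\rho_x=\big\langle(G_V-\bar G_x)(e^*-F_V)\big\rangle.$$
As $\mathbb E[e^*-F_V\mid V]=0$, we may replace $K_{\gamma,x}$ by $K_{\gamma,x}-K_{\gamma_0,x}$ in the numerator of $\rho_x$. Then (6) gives $\|\rho_x\|\lesssim n^{-1/2}$.

By (4), $\Phi(\bar G_x\langle e^*\rangle)=\langle\pi_0(X)\rangle$. Using (8), we obtain, uniformly in $x$,
$$\Phi(\langle e\rangle)-\langle\pi_0(X)\rangle=\Phi'(H_v)\rho_x+o(n^{-1/2}).$$
By Fubini's theorem, the left side of (13) is, up to $o(1)$, the expectation of the uniformly bounded variable
$$U_n=\int w(x)\,\frac{\sqrt n\,(K_{\gamma,x}-K_{\gamma_0,x})}{\mathbb EK_{\gamma,x}}\;\Phi'(H_v)\{(G_V-\bar G_x)(e^*-F_V)\}\,P(dx).$$

If $V\notin I_0$, then $U_n=0$ eventually. Otherwise fix $(T,X)$ such that $V$ is interior to $I$ and $\dot G_V$ exists. Only points $x$ with $|s|\le2$ contribute to $U_n$. Expand $u\mapsto G_u(t)$ at $V$, and recall that the local mean of the index at $x$ is $v+o(b)$. For each $t$, this gives
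$$b^{-1}\{G_V(t)-\bar G_x(t)\}=s\,\dot G_V(t)+o(1).$$
The error is uniformly small over these $x$, and it is bounded uniformly in $t$. Since $\Phi'(H_v)\to\Phi'(H_V)$ in norm, dominated convergence in (3) shows that the last factor in $U_n$ equals $b\{s\kappa+o(1)\}$, uniformly over these $x$.

Put $N(u)=\mathbb E[w(X)X^T\mid V=u]$. By (12) and Lebesgue's theorem, almost surely,
$$U_n=\kappa\int sk'(s)\{\bar w(V-bs)X^T-N(V-bs)\}h\,ds+o(1)\ \to\ -\kappa\{\bar w(V)X^T-N(V)\}h.$$
Since $\mathbb E[\kappa\mid V]=0$, the limit has expectation $-\mathbb E[\kappa\,\bar w(V)X^T]h$. This is (13) with $\chi=-\kappa X$. ∎

## References

1. E. Musta, V. Patilea and I. Van Keilegom. A 2-step estimation procedure for semiparametric mixture cure models. arXiv:2207.08237v1 (2022). Journal version: *Scand. J. Statist.* 51 (2024), 987–1011.
2. E. Musta, V. Patilea and I. Van Keilegom. A presmoothing approach for estimation in the semiparametric Cox mixture cure model. *Bernoulli* 28 (2022), 2689–2715.
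3. X. Chen, O. Linton and I. Van Keilegom. Estimation of semiparametric models when the criterion function is not smooth. *Econometrica* 71 (2003), 1591–1608.
4. I. Van Keilegom and M. G. Akritas. Transfer of tail information in censored regression models. *Ann. Statist.* 27 (1999), 1745–1784.
5. Y. Du and M. G. Akritas. Uniform strong representation of the conditional Kaplan–Meier process. *Math. Methods Statist.* 11 (2002), 152–182.
6. O. Lopez, V. Patilea and I. Van Keilegom. Single index regression models in the presence of censoring depending on the covariates. *Bernoulli* 19 (2013), 721–747.
7. B. Jourdain and A. Tse. Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions. *Electron. J. Probab.* 26 (2021); arXiv:2002.01458.
8. R. D. Gill and S. Johansen. A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* 18 (1990), 1501–1555.
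9. W. K. Newey. The asymptotic variance of semiparametric estimators. *Econometrica* 62 (1994), 1349–1382.
10. J. Hahn and G. Ridder. Asymptotic variance of semiparametric estimators with generated regressors. *Econometrica* 81 (2013), 315–340.
11. E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22 (2009), 146–163.
12. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18 (1990), 1269–1283.
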